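\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=26mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\sphere}{\mathbb S}
\newcommand{\eps}{\varepsilon}\newcommand{\dd}{\mathrm d}
\newcommand{\cP}{\mathcal P}
\title{\textbf{Successive Mergers in Nonreciprocal Spherical Attention:}\\
The Merger Tree and Its Sharp Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Clusters in normalized spherical attention merge on time scales exponential
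in the inverse temperature $\beta$. Alpay and Alpay found the exponent for
two blocks with an acute angle, zero skew pairing, and a subexponential mass
ratio. We remove these three restrictions for pairs with a positive initial
barrier, and we determine the merger time itself with exponentially small
relative error, uniformly in particle count and dimension. For any fixed
number of blocks we then show that the flow follows an explicit merger tree,
and that its $k$th waiting time is asymptotic to
$C_k\beta^{-1}\exp(\beta G_k+\sqrt\beta H_k)$ with explicit constants. This
holds for almost every configuration of centers in the reciprocal model, and
for almost every configuration satisfying an explicit separation condition in
the nonreciprocal model. Consequences include the conjectured three-body
prefactor $0.9505\ldots$ and a staircase energy profile for the unmodified
self-attention flow, for almost every initial condition in every dimension.
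\end{abstract}

\section{Introduction}
At low temperature, spherical attention groups its particles into narrow
blocks, which then merge one pair at a time. A quantitative theory must say
which pair merges, when, and where the new block is placed. The last question
is delicate: rates have the form $e^{-\beta g}$, so a placement error of order
$1/\beta$ changes later merger times by a constant factor.

The block-mass theorem of Alpay and Alpay~\cite[Theorem~L.1]{AA} concerns one
merger and logarithmic accuracy. It gives $\beta^{-1}\log T\to1-\cos\phi$ for
two shrinking blocks at angle $\phi<\pi/2$, provided the skew pairing of their
centers vanishes and their mass ratio is $e^{o(\beta)}$. That paper leaves open
a recursive merger theorem, and also the prefactor of the second event in a
specific three-particle flow.

We prove three results, each uniform in the number of particles and in their
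individual masses. First, the two-block time equals an explicit quadrature up
to a factor $1+O(e^{-c\beta})$, with obtuse angles, nonzero skew, and
exponential mass ratios all allowed (Theorems~\ref{thm:two}
and~\ref{thm:exponent}). Second, for any fixed number of blocks in regular
position, the smallest current barrier selects each merger, and every waiting
time is such a quadrature (Theorem~\ref{thm:tree}). Third, all the prefactors
are explicit (Theorem~\ref{thm:prefactor}). In the reciprocal model they can
contain a stretched exponential $e^{H\sqrt\beta}$, left behind by an earlier
merger of unequal masses.

\section{Related Work}
\textbf{Metastability and the first merger.}
Geshkovski, Koubbi, Polyanskiy, and Rigollet~\cite{GKPR} proved that separated
caps contract and persist for an exponentially long time, answering a question
of~\cite{Perspective}. Bruno, Pasqualotto, and Agazzi~\cite[Section~3.4]{BPA}
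showed that the closest pair of point clusters approaches along a geodesic;
their statement ends before the first collapse. Reduced dynamics and a
first-merger scale for a model with auxiliary variables appear
in~\cite[Appendix~C]{IKIH}. See~\cite{Rigollet} for a survey, and~\cite{CP} for
the analogous slow motion of Allen--Cahn fronts.

\textbf{Later mergers.}
The staircase problem of~\cite[Section~6]{GKPR} asks for a time change under
which the energy becomes piecewise constant as $\beta\to\infty$. It is answered
there for well-prepared data on the circle, for an unnormalized flow modified
by enforced collisions. Yellin Bergovoy, David, and
Gower~\cite[Section~4.2]{BDG} observe numerically that plateau lengths are
close to two-cluster drift times, and announce a separate note on the subject.
Theorem~\ref{thm:tree} proves such a law as $\beta\to\infty$.

\textbf{Nonreciprocal clocks.}
Besides the block-mass theorem, \cite{AA} contains a first-event theorem under
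an assumed corridor shield, and the second exponent in one three-body example.
We use several of its ideas: the two-body integral, the covariance bound on
block diameters, the use of the pair angle as a time variable, and the
equal-mass boundary layer. Its Appendix~H also suggests, without proof,
playing a very small transverse error against the integrated interaction rate.
Our entrance lemma follows the cap arguments of~\cite{GKPR,AA}. The new steps
are a proof that the smallest barrier supplies its own shield
(Lemma~\ref{lem:shield}), and a moving-frame estimate that follows the full
flow through a merger and can be iterated (Lemma~\ref{lem:passage}).

\section{Interaction Model and Pair Quadratures}
Let $d\ge2$, $A^\top=-A$, $M=I+\eps A$, and $\|M\|_{\rm op}\le K$. Finitely
many particles $u_i\in\sphere^{d-1}$ with masses $m_i>0$ evolve by
\begin{equation}\label{eq:model}
 \dot u_i=(I-u_iu_i^\top)\sum_jp_{ij}u_j,\qquad
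 p_{ij}=\frac{m_je^{\beta u_i^\top Mu_j}}{\sum_km_ke^{\beta u_i^\top Mu_k}}.
\end{equation}
The model is \emph{reciprocal} if $\eps A=0$. The directed barrier is
$g(x,y)=1-x^\top My$, so $g(x,x)=0$ on the sphere. The particles are divided
into blocks $I_1,\dots,I_n$ of total masses $w_1,\dots,w_n$. Given unit centers
$y=(y_h)$, we call the system \emph{$r$-close to $y$} if $\|u_i-y_h\|\le r$
for all $h$ and $i\in I_h$. The block weights of the collapsed system are
\[
 \bar p_{hl}(y)=\frac{w_le^{-\beta g(y_h,y_l)}}
                     {\sum_{l'}w_{l'}e^{-\beta g(y_h,y_{l'})}}.
\]

Select two blocks $a,b$ whose centers make an angle $\phi\in(0,\pi)$. The
other blocks are \emph{spectators}. An edge $(h,l)$ with $h\ne l$ is
\emph{external} if $\{h,l\}\ne\{a,b\}$. Let $\gamma$ be the unit-speed great
circle with $\gamma(0)=y_a$ and $\gamma(\phi)=y_b$, and put
\[
 \kappa=\frac{\eps\,y_a^\top Ay_b}{\sin\phi},\qquad \rho=\frac{w_b}{w_a},\qquad
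 \lambda=\frac{\log\rho}\beta,\qquad f(\theta)=1-\cos\theta-\kappa\sin\theta.
\]
Then $|\kappa|\le\|\eps A\|_{\rm op}$ and
$g(\gamma(x),\gamma(x+\theta))=f(\theta)$. If $\kappa\ge0$, then $f(0)=0$,
$f'<0$ on $(0,\arctan\kappa)$, and $f'>0$ on $(\arctan\kappa,\pi)$. In that
case $[f]_+$ is nondecreasing on $[0,\pi]$, and strictly increasing where it is
positive.

In isolation, $a$ attends to $b$ with weight $p_+$ and $b$ to $a$ with weight
$p_-$, where
\[
 p_\pm(\theta)=\frac1{1+e^{\beta[1-\cos\theta\mp(\kappa\sin\theta+\lambda)]}},
 \qquad q=p_++p_-,
\]
and their angle obeys $\dot\theta=-q\sin\theta$. For a threshold
$\theta_*\in(0,\phi)$ define
\begin{equation}\label{eq:quadratures}
 \tau(y_a,y_b)=\int_{\theta_*}^\phi\frac{\dd\theta}{q(\theta)\sin\theta},
 \qquad X(\theta)=\int_\theta^\phi\frac{p_+(\psi)}{q(\psi)}\,\dd\psi.
\end{equation}
The \emph{pair path} $Y(\theta)$ is given by $Y_a=\gamma(X(\theta))$,
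$Y_b=\gamma(X(\theta)+\theta)$, and $Y_h=y_h$ for spectators. At $\theta=0$ the
pair sits at its \emph{meeting point} $\gamma(X(0))$. With the effective barrier
\[
 F(\theta)=1-\cos\theta-|\kappa\sin\theta+\lambda|,
\]
the definitions give
\begin{equation}\label{eq:q}
 \tfrac12e^{-\beta[F]_+}\le q\le2e^{-\beta[F]_+},\qquad
 |\partial_\theta\log p_\pm|\le K\beta,\qquad
 |\partial_\kappa\log p_\pm|\le\beta.
\end{equation}
If $\phi-\theta_*\ge1/\beta$, integration over an interval of length $1/\beta$
at either endpoint yields
\begin{equation}\label{eq:tau-lower}
 \tau\ge\frac{e^{-K}}{\beta q(\theta)}\qquad\text{for }\theta\in\{\theta_*,\phi\}.
\end{equation}

\section{The Two-Block Clock at General Skew and Mass Ratio}
In this section $n=2$, $(a,b)=(1,2)$, and $T$ is the first time at which two
particles from different blocks make the angle $\theta_*$. The lemmas on the
flow and on the integrals~\eqref{eq:quadratures} are proved in the appendices.

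\begin{theorem}[Uniform two-block clock]\label{thm:two}
Given $K\ge1$ and $\delta\in(0,1]$, there are $r_0,c,\beta_0>0$, depending on
nothing else, with the following property. Let $\beta\ge\beta_0$, and let the
system start $r$-close to $(v_1,v_2)$ with $r\le r_0$. Suppose the data of this
pair satisfy
\[
 \delta\le\theta_*\le\phi-\delta,\qquad\phi\le\pi-\delta,\qquad F(\phi)\ge\delta.
\]
Then there are unit vectors $y_h$ with $\|y_h-v_h\|\le r+e^{-c\beta}$ such that
\[
 \boxed{\ \left|\frac T{\tau(y_1,y_2)}-1\right|\le e^{-c\beta}.\ }
\]
\end{theorem}
\begin{proof}
Both cross weights $\bar p_{hl}(v)$ are at most $e^{-\delta\beta}$. Take
$r_0=\delta/(64K)$. By Lemma~\ref{lem:entrance}, at time
$S_0=e^{\delta\beta/4}$ the system is $e^{-\delta\beta/4}$-close to centers $y$
as in the statement, whose cross weights are at most $e^{-7\delta\beta/8}$. Up
to that time all cross angles stay within $\delta/8$ of $\phi$, so $T>S_0$.
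There are no external edges. Hence Lemma~\ref{lem:passage} applies from time
$S_0$ with $\delta/4$ in place of $\delta$, and gives
$|(T-S_0)/\tau-1|\le e^{-\delta\beta/16}$. Finally
$S_0/\tau=O(\beta e^{-5\delta\beta/8})$ by~\eqref{eq:tau-lower}.
\end{proof}

\begin{theorem}[Exponent and prefactor]\label{thm:exponent}
For each $\beta$, consider a system that starts $r_\beta$-close to a pair with
data $(\phi_\beta,\kappa_\beta,\lambda_\beta)$. The dimension, particle count,
masses, and $A$ may depend on $\beta$, while $K$ and $\theta_*$ are fixed.
Suppose $r_\beta\to0$ and the data converge to $(\phi,\kappa,\lambda)$ with
$\theta_*<\phi<\pi$. Let $F$ be the limiting effective barrier. If $F(\phi)>0$
or $\kappa\lambda\ge0$, then
\begin{equation}\label{eq:exponent}
 \boxed{\ \lim_{\beta\to\infty}\frac{\log T}\beta
 =\max_{\theta_*\le\theta\le\phi}
   \bigl[1-\cos\theta-|\kappa\sin\theta+\lambda|\bigr]_+.\ }
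\end{equation}
If both conditions hold and $r_\beta=o(1/\beta)$, then, with $q_\beta$ the rate
of the initial pair,
\begin{equation}\label{eq:two-prefactor}
 T\sim\frac1{\beta\,q_\beta(\phi_\beta)\,\sin\phi\,(\sin\phi-|\kappa|\cos\phi)}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Positive initial barrier.}
If $F(\phi)>0$, Theorem~\ref{thm:two} applies, and the data of $(y_1,y_2)$ also
converge to $(\phi,\kappa,\lambda)$. Their effective barriers converge uniformly
to $F$, so~\eqref{eq:q} and the Laplace principle give~\eqref{eq:exponent}.
Exchanging the blocks reverses the signs of $\kappa$ and $\lambda$, so when
$\kappa\lambda\ge0$ we may take both nonnegative. Lemma~\ref{lem:laplace} then
gives~\eqref{eq:two-prefactor}, because by~\eqref{eq:q} an $o(1/\beta)$ change
of the centers multiplies the initial rate by $1+o(1)$.

\emph{No initial barrier.}
It remains to prove $\log T=o(\beta)$ when $\kappa,\lambda\ge0$ and
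$F(\phi)\le0$. In this case $f\le\lambda$ on $[0,\phi]$. Speeds are at most
one, so $T$ is bounded away from zero. For the upper bound, let $e_0,e_1$ be
the unit vectors along $v_1+v_2$ and $v_2-v_1$, where $v_1,v_2$ are the initial
centers. Put $\alpha_i=e_0^\top u_i$ and $z_i=u_i/\alpha_i$. The projective
lemma~\cite[Lemma~K.1]{AA} states that a positive lower bound on the $\alpha_i$
is preserved, that
\[
 \dot z_i=\sum_jp_{ij}\frac{\alpha_j}{\alpha_i}(z_j-z_i),
\]
and that the convex hull of the $z_i$ is nonincreasing. Here
$\alpha_i\ge\alpha_*:=\frac12\cos(\phi/2)$, and all particles therefore stay
within $o(1)$ of the arc from $v_1$ to $v_2$. Setting
$x_i=\arctan(e_1^\top z_i)$, we have uniformly in time
\[
 |x_i|\le\phi/2+o(1),\quad \angle(u_i,u_j)=|x_j-x_i|+o(1),\quad
 g(u_i,u_j)=f(x_j-x_i)+o(1).
\]
By continuity, $x_j-x_i\ge\theta_*-o(1)$ for $i\in I_1$, $j\in I_2$, and $t<T$.

Fix $0<s<\theta_*/2$ and let $i$ minimize $x_i$. The keys with $x_j-x_i\ge s$
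include all of $I_2$, so they contribute at least
$w_2e^{-\beta(\lambda+o(1))}=w_1e^{o(\beta)}$ to
$\sum_jm_je^{-\beta g(u_i,u_j)}$. The other keys lie in $I_1$ and contribute at
most $w_1e^{\beta(\kappa s+o(1))}$. Every term of $e_1^\top\dot z_i$ is
nonnegative. Hence the bounded quantity $\min_i\tan x_i$ grows at rate at least
$\alpha_*s\,e^{-\beta(\kappa s+o(1))}$ before time $T$. Thus
$\limsup\beta^{-1}\log T\le\kappa s$, and $s$ is arbitrarily small.
\end{proof}

\begin{remark}
The block-mass theorem of~\cite{AA} is the case $\kappa=\lambda=0$,
$\phi<\pi/2$ of~\eqref{eq:exponent}. Whenever $\kappa\lambda\ge0$, the exponent
is $[1-\cos\phi-|\kappa|\sin\phi-|\lambda|]_+$. When skew and mass pull in
opposite directions, it can exceed the initial barrier. For $\kappa=1$,
$\lambda=-\frac12$, $\phi=\frac\pi4$, and $\theta_*<\frac\pi6$, it equals
$F(\frac\pi6)=1-\frac{\sqrt3}2$, whereas $F(\phi)=\frac32-\sqrt2$.
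\end{remark}

\begin{proposition}[Failure in the remaining regime]\label{prop:tracer}
There is a family with $F(\phi)=0$ and $\kappa\lambda<0$, satisfying the other
hypotheses of Theorem~\ref{thm:exponent}, for which~\eqref{eq:exponent} fails.
\end{proposition}
\begin{proof}
Work on the circle, with score $\cos x+\sin x$ for a key at oriented angle $x$
from the query. Let $I_1$ consist of a unit mass at angle $0$ and a tracer of
mass $e^{-5\beta}$ at angle $\beta^{-1/4}$. Let $I_2$ be a single mass
$e^{\beta(1-\sqrt2)}$ at angle $\phi=\pi/4$. Then $\kappa=1$,
$\lambda=1-\sqrt2$, and $F(\theta)=\sqrt2\,(1-\cos(\phi-\theta))$ near $\phi$.
The right side of~\eqref{eq:exponent} is therefore positive.

While the angle $\theta$ between the two heavy particles is near $\phi$, the
second has exponentially small speed, and the first has speed at most
$e^{-\beta F(\theta)}+e^{-\beta}$. On a bounded time interval both thus move by
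$O(\beta^{-1/3})$. For the tracer at $x\in[\beta^{-1/4},\phi]$, the logarithm of
the ratio of its weights on the second and first heavy particles is
\[
 \beta\bigl[\sin x-(\sqrt2-1)(1-\cos x)+O(\beta^{-1/3})\bigr]\ge\tfrac14\beta^{3/4}.
\]
Its self-weight is exponentially small. Hence $\dot x=\sin(\phi-x)+o(1)$, and
$T=O(1)$.
\end{proof}

\section{The Merger Tree and Its Successive Clocks}
From now on $d$, $\eps A$, $n$, the block masses, and the reference centers
$v=(v_h)$ are fixed. The particles inside the blocks remain arbitrary.

\subsection{A merger rule that supplies its own shield}
\begin{definition}[Merger rule and regular centers]\label{def:rule}
One step of the rule selects an ordered pair $a\ne b$ minimizing
$G=g(v_a,v_b)$, so that $\kappa\ge0$ and $G=f(\phi)$. It replaces the pair by
one center of mass $w_a+w_b$ at $\gamma(\omega\phi)$, where
\[
 \omega=\frac{w_b^2}{w_a^2+w_b^2}\quad\text{if }\eps A=0,\qquad
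 \omega=1\quad\text{if }\eps A\ne0.
\]
The centers $v$ are \emph{regular} if $G>0$ and $\phi<\pi$ at each of the $n-1$
steps, and every step with at least three centers satisfies:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item no unordered pair other than $\{a,b\}$ attains the minimum;
\item if $\eps A\ne0$, then $\kappa>0$, and $g(v_h,\gamma(x))>0$ for every
spectator $h$ and all $x\in[0,\phi]$.
\end{enumerate}
We write $G_k,\phi_k,\kappa_k,\rho_k,f_k$ for the data of step $k$, and $\cP_k$
for the partition of the particles into clusters after $k$ steps.
\end{definition}

Condition (R2) says that the moving block does not capture a spectator as it
passes. At a step with $G>0$ the centers are distinct. Moreover no spectator
lies on the arc $\gamma([0,\phi])$, since $v_h=\gamma(x)$ with $0<x<\phi$ would
give $g(v_a,v_h)=f(x)<G$. Regular centers therefore have a positive
\emph{clearance} $\theta_0$: the minimum, over all steps, of the angles between
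two current centers and between a spectator and the arc.

\begin{proposition}[Regularity is typical]\label{prop:generic}
Fix any positive block masses.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eps A=0$, almost every $v\in(\sphere^{d-1})^n$ is regular.
\item If $\eps A\ne0$, almost every $v$ satisfying
$v_h^\top Mv_l\le\cos\bigl(\frac12\angle(v_h,v_l)\bigr)$ for all $h\ne l$ is
regular. This inequality holds if all pairwise angles are at least
$\frac83\|\eps A\|_{\rm op}$.
\item If $d=2$, almost every $v$ with positive off-diagonal barriers is regular.
\end{enumerate}
\end{proposition}
\begin{proof}
Coincidences, antipodal pairs, and ties between barriers of different unordered
pairs are zero sets of nonconstant analytic functions, and so are null. The
same holds for $v_h^\top Av_l=0$ when $A\ne0$ and $h\ne l$.

(i) The map $(v_a,v_b)\mapsto\gamma(\omega\phi)$ is smooth for $0<\phi<\pi$. It
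commutes with rotations, which act transitively on the sphere, so it is a
submersion. Off a null set, one step of the rule is thus locally a submersion
$(\sphere^{d-1})^n\to(\sphere^{d-1})^{n-1}$. Preimages of null sets are null,
and induction on $n$ proves the claim.

(ii) Every later center is an initial center, so only $G>0$ and the inequality
in (R2) need checking. The hypothesis gives $1-G\le\cos(\phi/2)<1$. For
$x\in[0,\phi]$ write
\begin{equation}\label{eq:arc}
 \gamma(x)=\alpha v_a+\alpha'v_b,\qquad\alpha,\alpha'\ge0,\qquad
 \alpha+\alpha'=\frac{\cos(x-\phi/2)}{\cos(\phi/2)}\ge1.
\end{equation}
By (R1), $v_h^\top M\gamma(x)<(\alpha+\alpha')(1-G)\le1$. The last assertion
follows from
\[
 \frac{\cos(\theta/2)-\cos\theta}{\sin\theta}
 =\frac12\Bigl(\tan\frac\theta2+\tan\frac\theta4\Bigr)\ge\frac{3\theta}8.
\]

(iii) We may assume $\eps A\ne0$, and again only the inequality in (R2) is at
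issue. The set $\{y:g(v_h,y)\le0\}$ is an arc containing $v_h$ but neither $v_a$
nor $v_b$. If it met $\gamma([0,\phi])$, it would be contained in it. Then the
spectator $v_h$ would lie on $\gamma([0,\phi])$, which is impossible.
\end{proof}

Let $Y^\infty(\theta)$ be the pair path of a step of the rule, with $X(\theta)$
replaced by $\omega(\phi-\theta)$. Write
$g_{hl}(\theta)=g(Y_h^\infty(\theta),Y_l^\infty(\theta))$.

\begin{lemma}[Automatic shield]\label{lem:shield}
For regular centers, at every step, on every external edge $(h,l)$, and for all
$\theta\in[0,\phi]$,
\begin{equation}\label{eq:shield}
 g_{hl}(\theta)-\min_{l'}g_{hl'}(\theta)>[f(\theta)]_+.
\end{equation}
\end{lemma}
\begin{proof}
By (R1), all external barriers at $\theta=\phi$ are at least $G+\Delta$ for
some $\Delta>0$. We claim that the gap persists:
\begin{equation}\label{eq:gap}
 g_{hl}(\theta)\ge f(\theta)+\Delta.
\end{equation}
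If both ends of the edge are at rest, this follows from $f\le G$. Suppose the
edge joins a spectator and block $a$, in either direction, with $a$ at
$\gamma(x)$. Scores are linear in each argument, so by~\eqref{eq:arc} the score
of the edge is at most
\[
 (\alpha+\alpha')(1-G-\Delta)\le\alpha(1-G)+\alpha'-\Delta
 =\gamma(x)^\top Mv_b-\Delta=1-f(\phi-x)-\Delta.
\]
If $\eps A\ne0$, then $\phi-x=\theta$ and block $b$ is at rest. If $\eps A=0$,
then $\phi-x\ge\theta$, the function $f$ is increasing, and block $b$ is treated
symmetrically. This proves~\eqref{eq:gap}.

The minimum in~\eqref{eq:shield} is at most $g_{hh}=0$, so~\eqref{eq:gap}
suffices when $f(\theta)\ge0$. Suppose $f(\theta)<0$, which forces $\eps A\ne0$.
For $h=a$ the minimum is at most $g_{ab}=f$, and~\eqref{eq:gap} again suffices.
For $h\ne a$ we have $g_{hl}>0$: by (R2) if $l=a$, and otherwise because both
ends are at rest.
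\end{proof}

\subsection{All merger times}
Put $T_0=0$. For $1\le k<n$, let $T_k$ be the first time at which two particles
from different clusters of $\cP_{k-1}$ make the angle $\theta_*$. Given centers
$y$ near $v$, merge the same sequence of pairs as in the rule, but place each
new center at the meeting point $\gamma(X(0))$. Let $y^{(k)}$ be the centers
after $k$ steps, and let $\tau_k(y)$ be the quadrature $\tau$ of the pair merged
at step $k$.

\begin{theorem}[Merger tree]\label{thm:tree}
Let $v$ be regular and $0<\theta_*<\theta_0$. There are $r_0,c,\beta_0>0$,
independent of the particle count and the individual masses, with the following
property. If $\beta\ge\beta_0$ and the system starts $r$-close to $v$ with
$r\le r_0$, then $T_1<\dots<T_{n-1}<\infty$, and the event at $T_k$ involves
only the two clusters merged at step $k$. There are centers $y$ with
$\|y_h-v_h\|\le r+e^{-c\beta}$ such that
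\begin{equation}\label{eq:tree}
 \boxed{\ \left|\frac{T_k-T_{k-1}}{\tau_k(y)}-1\right|\le e^{-c\beta}
 \qquad(1\le k<n).\ }
\end{equation}
For all $t\ge(1+e^{-c\beta})T_k$, each cluster of $\cP_k$ has diameter at most
$e^{-c\beta}$. Finally, $\beta^{-1}\log(T_k-T_{k-1})\to G_k$ as
$\beta\to\infty$ and $r\to0$.
\end{theorem}
\begin{proof}
Limits and $o(1)$ terms refer to the joint limit $\beta\to\infty$, $y\to v$.

\emph{The shield at finite temperature.}
Suppose $y^{(k-1)}$ converges to the centers of the rule after $k-1$ steps, and
$k<n-1$. Then $p_+/q\to\omega$ at each $\theta\in(0,\phi_k)$. Indeed, $p_+/p_-$
tends to $\rho_k^2$ if $\eps A=0$, and to infinity if $\kappa_k>0$. By dominated
convergence, $Y\to Y^\infty$ uniformly. In particular $y^{(k)}$ converges to the
next centers of the rule, and the induction continues. Uniformly in $\theta$,
\[
 -\beta^{-1}\log\bar p_{hl}(Y(\theta))\to g_{hl}(\theta)-\min_{l'}g_{hl'}(\theta),
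 \qquad-\beta^{-1}\log q(\theta)\to[f_k(\theta)]_+.
\]
By compactness, \eqref{eq:shield} holds with a positive margin. Also, all
off-diagonal barriers at the start of step $k$ are at least $G_k-o(1)$, and the
last step has no external edges. Hence there is $\delta\in(0,1]$ such that
hypotheses \eqref{eq:H0}--\eqref{eq:H2} of Lemma~\ref{lem:passage} hold at every
step, for all large $\beta$ and all $y$ in a fixed neighborhood of $v$. They
remain true when $\delta$ is decreased. By~\eqref{eq:q},
$\beta^{-1}\log\tau_k\to G_k$.

\emph{Iteration.}
For small $r_0$, Lemma~\ref{lem:entrance} provides $y$ in that neighborhood and
the time $S_0=e^{\delta\beta/4}$. For $k=1,\dots,n-1$, apply
Lemma~\ref{lem:passage} from time $S_{k-1}$, with blocks $\cP_{k-1}$, centers
$y^{(k-1)}$, and parameter $\delta/4^k$. Call its final time $S_k$. The
conclusion at $S_k$ is exactly the closeness hypothesis of the next step.

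On $[0,S_k]$, particles in different clusters of $\cP_k$ make angles at least
$\theta_0-o(1)>\theta_*$, by the definition of the clearance. Therefore $T_k$
is the crossing time in the $k$th application of the lemma. This identifies the
pair and gives
\[
 S_{k-1}<T_k<S_k,\qquad T_k-S_{k-1}=\tau_k\,(1+O(e^{-c\beta})),\qquad
 S_k-T_k\le e^{\beta([f_k(\theta_*)]_++o(1))}.
\]

\emph{The time spent below the threshold.}
Since $\theta_*<\phi_k$, we have $[f_k(\theta_*)]_+<G_k$. For $k<n-1$ we also
have $[f_k(\theta_*)]_+<G_{k+1}$. If $\eps A=0$, this is the inequality
$\theta_*<\phi_{k+1}$. If $\eps A\ne0$, a step only deletes a center, so
$G_{k+1}\ge G_k$. Thus $S_k-T_k$ is exponentially small relative to both
$\tau_k$ and $\tau_{k+1}$. Likewise $S_0/\tau_1$ is exponentially small
by~\eqref{eq:tau-lower}, since the initial rate is $O(e^{-\delta\beta})$. This
proves~\eqref{eq:tree} and $S_k\le(1+e^{-c\beta})T_k$, after decreasing $c$.

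The diameter bound holds on $[S_k,S_{n-1}]$ by Lemma~\ref{lem:passage}, because
later clusters contain earlier ones. After $S_{n-1}$ it follows from
Lemma~\ref{lem:blocks}(ii) for a single block, where $\eta=0$.
\end{proof}

\begin{corollary}[Staircase profile]\label{cor:staircase}
Take $n$ particles of unit mass, $\eps A=0$, and any $d\ge2$. Put
$\mathcal E_\beta(t)=n^{-2}\sum_{i,j}e^{\beta(u_i(t)^\top u_j(t)-1)}$. For almost
every initial configuration, with $\Gamma_k=\max_{j\le k}G_j$ and
$k(s)=\#\{k:\Gamma_k<s\}$,
\[
 \boxed{\ \lim_{\beta\to\infty}\mathcal E_\beta(e^{\beta s})
 =\frac1{n^2}\sum_{I\in\cP_{k(s)}}|I|^2\ }
\]
locally uniformly for $s\in[0,\infty)\setminus\{\Gamma_1,\dots,\Gamma_{n-1}\}$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:generic}(i) and Theorem~\ref{thm:tree} with $r=0$.
Summing the waiting times gives $\beta^{-1}\log T_k\to\Gamma_k$. For large
$\beta$ we thus have $2T_{k(s)}\le e^{\beta s}<T_{k(s)+1}$, with $T_n=\infty$.
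Terms within a cluster of $\cP_{k(s)}$ tend to one, and all other terms are at
most $e^{-\beta(1-\cos\theta_*)}$.
\end{proof}

The function $\mathcal E_\beta$ is the energy of~\cite{GKPR}, scaled to have
maximum one. The corollary therefore gives their staircase for the normalized
flow, with no enforced collisions and no preparation of the data.

\section{Boundary Layers and Sharp Prefactors}
The meeting point differs from $\gamma(\omega\phi)$ by a shift that is created
when the two blocks are already close. Its scale $s_\beta$ and coefficient
$\chi$ are
\begin{equation}\label{eq:chi}
\begin{aligned}
 s_\beta&=\beta^{-1},&\chi&=-\kappa^{-1}\log(1+w_a/w_b)&&\text{if }\eps A\ne0,\\
 s_\beta&=\beta^{-1/2},&\chi&=\Bigl(\frac12-\omega\Bigr)
   \int_0^\infty\frac{\nu\,\dd t}{e^{t^2/2}+\nu},\quad
   \nu=\frac{2w_aw_b}{w_a^2+w_b^2},&&\text{if }\eps A=0.
\end{aligned}
\end{equation}
For small $s$, define the \emph{deformed rule} as follows. Start from $v$ and
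merge the same pairs, but in each of the first $n-2$ steps place the new center
at $\gamma(\omega\phi+s\chi)$, with all quantities computed from the current
centers. Let $G_k^+(s)$ and $G_k^-(s)$ be the barriers from $a$ to $b$ and from
$b$ to $a$ at the start of step $k$. These are explicit smooth functions near
$s=0$, independent of $\beta$, and $G_k^+(0)=G_k$.

\begin{theorem}[All prefactors]\label{thm:prefactor}
In Theorem~\ref{thm:tree}, suppose $r=o(1/\beta)$. Then for $1\le k<n$,
\begin{equation}\label{eq:prefactor}
 \boxed{\ T_k-T_{k-1}\sim
 \frac{\bigl[\rho_ke^{-\beta G_k^+(s_\beta)}
       +\rho_k^{-1}e^{-\beta G_k^-(s_\beta)}\bigr]^{-1}}
      {\beta\sin\phi_k\,(\sin\phi_k-\kappa_k\cos\phi_k)}.\ }
\end{equation}
In particular $T_k-T_{k-1}\sim C_k\beta^{-1}e^{\beta G_k+\sqrt\beta H_k}$ for a
constant $C_k>0$, where $H_k=0$ if $\eps A\ne0$, and $H_k=(G_k^+)'(0)$ if
$\eps A=0$.
\end{theorem}
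\begin{proof}
The centers in Theorem~\ref{thm:tree} satisfy $y=v+o(1/\beta)$. By
Lemma~\ref{lem:layer}, at each of the first $n-2$ steps the meeting point
differs by $o(1/\beta)$ from the deformed placement for the same pair. Near the
limiting pair, the deformed placement is Lipschitz in the two centers,
uniformly for small $s$. By induction, $y^{(k-1)}$ is within $o(1/\beta)$ of the
centers of the deformed rule at $s=s_\beta$. The two barriers of the $k$th pair
are therefore $G_k^\pm(s_\beta)+o(1/\beta)$, and both have positive limits. Its
initial rate $q$ is thus asymptotic to the bracket in~\eqref{eq:prefactor}.
Lemma~\ref{lem:laplace} and~\eqref{eq:tree} give~\eqref{eq:prefactor}. The last
assertion follows by expanding $G_k^\pm$ to first order if $\eps A\ne0$, and
$G_k^+=G_k^-$ to second order if $\eps A=0$.
\end{proof}

The hypothesis $r=o(1/\beta)$ cannot be weakened to $r=O(1/\beta)$, since a
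shift of that size already changes the two-body
prefactor~\cite[Appendix~I]{AA}.

\begin{corollary}[The three-body prefactors]\label{cor:three}
Take unit masses, $\eps=0.6$, $\theta_*=0.3$, $A(x_1,x_2,x_3)=(-x_2,x_1,0)$, and
initial points $v_1=(1,0,0)$, $v_2=(\cos0.8,0,\sin0.8)$,
$v_3=(\cos1.2,\sin1.2,0)$. Then the full flow satisfies
\[
 T_1\sim\frac{e^{\beta(1-\cos1.2-0.6\sin1.2)}}{\beta\sin1.2\,(\sin1.2-0.6\cos1.2)}
\]
and
\[
 \boxed{\ \lim_{\beta\to\infty}\beta T_2e^{-\beta(1-\cos0.8)}
 =\frac1{\sin^2(0.8)\,\bigl(2^{\cos0.8-1}+2^{1-\cos0.8}\bigr)}=0.9505\ldots\ }
\]
\end{corollary}
\begin{proof}
The smallest barrier is $g(v_3,v_1)\approx0.078$, and all others exceed $0.3$.
Thus $(a,b)=(3,1)$ and $\kappa_1=0.6$. On the arc,
$v_2^\top M\gamma(x)\le\cos0.8<1$, which is (R2). The second step has
$\phi_2=0.8$ and $\kappa_2=0$. So the centers are regular, with
$\theta_0=0.8$, and the formula for $T_1$ is~\eqref{eq:prefactor}.

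The deformed rule places the mass two at $(\cos\Phi,\sin\Phi,0)$, where
$\Phi=s\log2/0.6$. Taking it as block $a$ in the second step gives
$\rho_2=\frac12$ and
\[
 G_2^\pm(s)=1-\cos0.8\,(\cos\Phi\pm0.6\sin\Phi)
 =1-\cos0.8\mp s\log2\,\cos0.8+O(s^2).
\]
Substitute this in~\eqref{eq:prefactor}, and use $T_1=o(T_2)$.
\end{proof}

Both formulas were predicted in~\cite[Appendices~E and~I]{AA}, where the second
is posed as an open problem.

\begin{remark}[A stretched exponential occurs]
Let $\eps A=0$ and $\theta_*<0.4$, and put unit masses at the angles
$0,\,0.4,\,1.2,\,2.4$ on the circle. The deformed rule first produces mass two
at $0.2$. It then produces mass three at $0.4+s\chi$, where
$\chi=\frac3{10}\int_0^\infty(1+\frac54e^{t^2/2})^{-1}\dd t>0$. Hence
$G_3^\pm(s)=1-\cos(2-s\chi)$, and
\[
 T_3\sim\frac3{10\,\beta\sin^22}
 \exp\Bigl(\beta(1-\cos2)-\sqrt\beta\,\chi\sin2+\tfrac12\chi^2\cos2\Bigr).
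\]
No law of the form $C\beta^pe^{\beta G}$ describes this merger of four tokens in
standard self-attention.
\end{remark}

\section{Discussion}
For regular centers, low-temperature attention performs an agglomerative
clustering of its blocks. In the reciprocal model the closest pair merges at a
geodesic average weighted by the \emph{squares} of the masses. In the
nonreciprocal model one block travels all the way to the other. The tree is then
independent of the block masses, which enter only the prefactors.

Positivity of the barriers cannot simply be omitted. On the circle with
$\eps A\ne0$, choose the orientation so that the score at oriented angle $x$ is
a positive multiple of $\cos(x-x_0)$, with $x_0\in(0,\pi/2)$. Choose $n\ge5$
with $\pi<nx_0<3\pi$. Near the regular $n$-gon of equal masses, each particle's
unique best key is its successor. The angular vector field therefore converges
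in $C^1$ to $\dot x_i=\sin(x_{i+1}-x_i)$ as $\beta\to\infty$. In gap coordinates
the polygon is an equilibrium for every $\beta$, and its eigenvalues tend to
$\cos(2\pi/n)(e^{2\pi\mathrm ik/n}-1)$ for $1\le k<n$. As for twisted states of
oscillator rings~\cite{WSG}, the real parts are negative. For each large
$\beta$, an open set of initial conditions thus never merges.

Our constants depend on the number of blocks. We do not treat tied minimal
barriers, or nonreciprocal steps that violate (R2). By
Proposition~\ref{prop:generic}, the irregular centers form a null set in the
reciprocal model. In the nonreciprocal model, almost all of them contain a pair
closer than $\frac83\|\eps A\|_{\rm op}$.

\appendix
\section{Block estimates independent of particle count}
For a query $x\in\R^d$, let $p_j(x)$ be the probability vector proportional to
$m_je^{\beta x^\top Mu_j}$. Put $P_l(x)=\sum_{j\in I_l}p_j(x)$,
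$\mu(x)=\sum_jp_j(x)u_j$, and
\[
 V=\max_h\max_{i,j\in I_h}(1-u_i^\top u_j),\qquad
 \eta=\max_h\ \max_{x\in\operatorname{conv}\{u_i:\,i\in I_h\}}(1-P_h(x)).
\]
Finite maxima of smooth functions are differentiated almost everywhere, at an
active index. Parts (ii)--(iv) below are versions of estimates
in~\cite{GKPR,AA}.

\begin{lemma}[Block inequalities]\label{lem:blocks}
Let $\beta\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the system is $s$-close to $y$ and $\|x-y_h\|\le s$, then
$|\log(P_l(x)/\bar p_{hl}(y))|\le4\beta Ks$. In particular
$\eta\le e^{4\beta Ks}\max_h\sum_{l\ne h}\bar p_{hl}(y)$.
\item For a fixed unit vector $v$, the quantity $R=\max_{i\in I_h}\|u_i-v\|^2$
satisfies $\dot R\le2\eta$ while $R\le2$.
\item $\dot V\le[-2+12\beta K(V+\eta)]V$.
\item If the system is $s$-close to $y$ with $s\le\frac12$, then
$\dot V\le-(1-\eta)e^{-4\beta Ks}V+2\eta$.
\end{enumerate}
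\end{lemma}
\begin{proof}
(i) For $j\in I_l$ we have $|x^\top Mu_j-y_h^\top My_l|\le2Ks$. Apply this to
the numerator and the denominator.

(ii) At an index $i\in I_h$ minimizing $v^\top u_i\ge0$, the term
$v^\top u_j-(u_i^\top u_j)v^\top u_i$ is nonnegative for $j\in I_h$, and at
least $-1$ for every $j$. Hence $v^\top\dot u_i\ge-\eta$.

(iii) For an active pair $i,j$ we have $\|u_i-u_j\|^2=2V$ and
\[
 \dot V=(u_i-u_j)^\top[\mu(u_i)-\mu(u_j)]-V\,[u_i^\top\mu(u_i)+u_j^\top\mu(u_j)].
\]
The Jacobian of $\mu$ is $\beta\operatorname{Cov}_{p(x)}(u)M^\top$. On the
segment from $u_i$ to $u_j$, the covariance has norm at most
$\sum_kp_k(x)\|u_k-u_i\|^2\le2V+4\eta$. The first term is therefore at most
$2\beta K(2V+4\eta)V$. Each summand in the last bracket is at least $1-V-2\eta$.
Since $\beta K\ge1$, the claim follows.

(iv) Write $c_{ik}=u_i^\top u_k$, and let $i,j\in I_h$ be an active pair. Then
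\[
 -\dot V=\sum_kp_{ik}(c_{jk}-c_{ik}c_{ij})+\sum_kp_{jk}(c_{ik}-c_{jk}c_{ij}).
\]
Indices $k\notin I_h$ contribute at least $-2\eta$. For $k\in I_h$ we have
$c_{ik},c_{jk}\ge c_{ij}\ge\frac12$. The two parentheses are then nonnegative,
and their sum is $(c_{ik}+c_{jk})V\ge V$. Internal scores are within $2Ks$ of
one, so $p_{ik}$ and $p_{jk}$ are at least $(1-\eta)e^{-4\beta Ks}m_k/w_h$. Sum
over $k\in I_h$.
\end{proof}

\begin{lemma}[Entrance]\label{lem:entrance}
Let $\delta\in(0,1]$ and $\beta\ge\beta_0(n,K,\delta)$. Suppose the system starts
$r$-close to $v$, with $r\le\delta/(64K)$ and
$\bar p_{hl}(v)\le e^{-\delta\beta}$ for $h\ne l$. Then it stays
$(r+e^{-\delta\beta/4})$-close to $v$ up to time $S_0=e^{\delta\beta/4}$. At that
time it is $e^{-\delta\beta/4}$-close to centers $y$ satisfying
$\|y_h-v_h\|\le r+e^{-\delta\beta/4}$ and
$\bar p_{hl}(y)\le e^{-7\delta\beta/8}$ for $h\ne l$.
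\end{lemma}
\begin{proof}
While the system is $\delta/(32K)$-close to $v$, Lemma~\ref{lem:blocks}(i) gives
$\eta\le ne^{-7\delta\beta/8}$. For $t\le S_0$ and $i\in I_h$, part (ii) then
gives $\|u_i-v_h\|^2\le r^2+2ne^{-5\delta\beta/8}$. This excludes an exit before
$S_0$ and proves the first claim. By part (iv),
\[
 V(S_0)\le\exp\bigl(-\tfrac12e^{\delta\beta/8}\bigr)+4ne^{-3\delta\beta/4}
 \le\tfrac12e^{-\delta\beta/2}.
\]
Let $y_h$ be the position of any particle of $I_h$ at time $S_0$. The bound on
$\bar p_{hl}(y)$ is part (i), applied to the system collapsed onto $y$.
\end{proof}

\section{Passage of the full flow through one merger}
\begin{lemma}[Passage]\label{lem:passage}
Let $\delta\in(0,1]$ and $\beta\ge\beta_0(n,K,\delta)$. Suppose the system starts
$e^{-\delta\beta}$-close to $y$, and the pair $(a,b)$ satisfies
\begin{align}
 &\delta\le\theta_*\le\phi-\delta,\qquad\phi\le\pi-\delta,\label{eq:H0}\\
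 &\bar p_{hl}(y)\le e^{-\delta\beta}\quad\text{for all }h\ne l,\label{eq:H1}\\
 &\bar p_{hl}(Y(\theta))\le e^{-\delta\beta}q(\theta)
   \quad\text{for all external }(h,l)\text{ and }\theta\in[0,\phi].\label{eq:H2}
\end{align}
Then there is $S<\infty$ such that, at each time in $[0,S]$, the system is
$e^{-\delta\beta/4}$-close to $Y(\theta)$ for some $\theta\in[0,\phi]$. At time
$S$ one may take $\theta=0$. The first time $T$ at which particles of $I_a$ and
$I_b$ make the angle $\theta_*$ satisfies
\[
 \left|\frac T{\tau(y_a,y_b)}-1\right|\le e^{-\delta\beta/4},\qquad
 0<S-T\le\frac{C\beta}{\min_{[0,\theta_*]}q},
\]
where $C=C(n,K,\delta)$.
\end{lemma}
\begin{proof}
Put $\zeta=e^{-\delta\beta/3}$. All constants depend only on $n,K,\delta$.

\emph{Contraction before any appreciable motion.}
Let $t_1=\beta^3$. While the system is $\beta^{-2}$-close to $y$, we have
$\eta\le C\zeta^3$ by~\eqref{eq:H1} and Lemma~\ref{lem:blocks}(i). For
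$t\le t_1$, part (ii) bounds the squared distances to the centers by
$\zeta^6+C\beta^3\zeta^3\le\zeta^2$. The system is thus $\zeta$-close to $y$ on
$[0,t_1]$. Part (iii) now gives $\dot V\le-V$ on this interval, so
\begin{equation}\label{eq:tiny}
 V(t_1)\le e^{-\beta^3}.
\end{equation}

\emph{Equations for representatives.}
Choose one particle $x_h(t)$ in each block. Let $\theta=\angle(x_a,x_b)$, and
define an orthonormal frame and its skew coefficient by
\[
 e_1=x_a,\qquad e_2=\frac{x_b-\cos\theta\,x_a}{\sin\theta},\qquad
 \tilde\kappa=\eps\,e_1^\top Ae_2.
\]
Extend $p_\pm$, $X$, and $Y$ to $\theta\le\phi+\beta^{-2}$ by the same formulas.
Each $Y_h$ is $1$-Lipschitz. Let $[t_1,S)$ be the maximal interval on which
\begin{equation}\label{eq:bootstrap}
 \zeta<\theta<\phi+\beta^{-2},\quad V<e^{-2\beta^2},\quad
 |\tilde\kappa-\kappa|<\beta^{-2},\quad\max_h\|x_h-Y_h(\theta)\|<\beta^{-2}.
\end{equation}
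These inequalities hold at $t_1$. Below, $p_\pm$ and $q$ are evaluated at
$\theta(t)$, and $\bar p_{hl}$ at $x(t)=(x_h(t))$.

On $[t_1,S)$, the bounds \eqref{eq:H2}, \eqref{eq:q}, and
Lemma~\ref{lem:blocks}(i) give $\bar p_{hl}\le C\zeta^3q$ on external edges.
The ratio $\bar p_{ab}/(\bar p_{aa}+\bar p_{ab})$ is exactly $p_+$ with $\kappa$
replaced by $\tilde\kappa$, and similarly for the reverse edge. By~\eqref{eq:q},
\begin{equation}\label{eq:rates}
 \bar p_{ab}=p_+(1+O(\sigma)),\qquad\bar p_{ba}=p_-(1+O(\sigma)),\qquad
 \sigma:=\beta|\tilde\kappa-\kappa|+\zeta^2=O(1/\beta).
\end{equation}
The system is $2e^{-\beta^2}$-close to $x(t)$. Lemma~\ref{lem:blocks}(i)
therefore gives $\eta\le Cq$ and
$\mu(x_h)=\sum_l\bar p_{hl}x_l+O(\beta e^{-\beta^2})$. Since $F\le2$, we have
$q\ge\frac12e^{-2\beta}$, and the last error is $O(\zeta^3q)$. Hence
\begin{equation}\label{eq:velocities}
\begin{aligned}
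 \dot x_a&=\bar p_{ab}(x_b-\cos\theta\,x_a)+O(\zeta^3q),\\
 \dot x_b&=\bar p_{ba}(x_a-\cos\theta\,x_b)+O(\zeta^3q),\qquad
 \dot x_h=O(\zeta^3q)\quad(h\ne a,b).
\end{aligned}
\end{equation}
It follows that $\dot\theta=-(\bar p_{ab}+\bar p_{ba})\sin\theta+O(\zeta^3q)$.
As $\sin\theta\ge\zeta/2$,
\begin{equation}\label{eq:theta}
 \dot\theta=-q\sin\theta\,(1+O(\sigma))\le-\tfrac12q\sin\theta.
\end{equation}
So $\theta$ decreases and $S$ is finite. Using $\theta$ as the integration
variable gives
\begin{equation}\label{eq:budgets}
 \int_{t_1}^Sq\,\dd t\le2\int_\zeta^{\phi+\beta^{-2}}\frac{\dd\theta}{\sin\theta}
 \le C\beta,\qquad
 \int_{t_1}^S\frac q{\sin\theta}\,\dd t\le\frac C\zeta.
\end{equation}

\emph{The blocks stay narrow.}
Lemma~\ref{lem:blocks}(iii) and $\eta\le Cq$ give $\dot V\le C\beta qV$. A block
may be stretched while it moves, but \eqref{eq:tiny} and~\eqref{eq:budgets} show
that $V\le e^{-\beta^3+C\beta^2}$ throughout.

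\emph{The plane of motion is almost fixed.}
Put $\xi(t)=\int_{t_1}^t\bar p_{ab}\sin\theta\,\dd t'$. The main terms
in~\eqref{eq:velocities} move $x_a$ and $x_b$ along their common great circle,
so they rotate the frame within its plane at speed $\dot\xi$. The differential
of $(x_a,x_b)\mapsto e_2$ has norm $O(1/\sin\theta)$. Therefore
\[
 \dot e_1=\dot\xi\,e_2+O(\zeta^3q),\qquad
 \dot e_2=-\dot\xi\,e_1+O(\zeta^3q/\sin\theta).
\]
By~\eqref{eq:budgets}, the vectors $\cos\xi\,e_1-\sin\xi\,e_2$ and
$\sin\xi\,e_1+\cos\xi\,e_2$ have total variation $O(\zeta^2)$. At $t_1$ they are
within $O(\zeta)$ of $\gamma(0)$ and $\gamma'(0)$. Thus
\[
 e_1=\gamma(\xi)+O(\zeta),\qquad e_2=\gamma'(\xi)+O(\zeta).
\]
Since $\eps\,\gamma^\top A\gamma'\equiv\kappa$, we obtain
$\tilde\kappa=\kappa+O(\zeta)$, and so $\sigma=O(\beta\zeta)$.

\emph{Position along the circle.}
Equations \eqref{eq:rates} and~\eqref{eq:theta} now give
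$\dd\xi/\dd\theta=-(p_+/q)(1+O(\beta\zeta))$. Because
$\theta(t_1)=\phi+O(\zeta)$, integration yields $\xi=X(\theta)+O(\beta\zeta)$.
We have $x_a=e_1$ and $x_b=\cos\theta\,e_1+\sin\theta\,e_2$, and
by~\eqref{eq:budgets} the spectators move by $O(\beta\zeta^3)$. Consequently
\[
 \max_h\|x_h-Y_h(\theta)\|=O(\beta\zeta).
\]
Every inequality in~\eqref{eq:bootstrap} except $\theta>\zeta$ has been strictly
improved, so $\theta(S)=\zeta$. Since $\beta\zeta=o(e^{-\delta\beta/4})$, the
closeness statements follow.

\emph{The clock.}
By~\eqref{eq:theta}, the angle $\theta$ reaches a value $\psi$ at time
\[
 \beta^3+(1+O(\beta\zeta))\int_\psi^{\theta(t_1)}\frac{\dd\theta}{q\sin\theta}.
\]
Angles between $I_a$ and $I_b$ exceed $\theta_*$ before $t_1$, and afterwards
they differ from $\theta$ by less than $\zeta$. So $T$ lies between the times
for $\psi=\theta_*+\zeta$ and $\psi=\theta_*-\zeta$. By \eqref{eq:q}
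and~\eqref{eq:tau-lower}, moving either endpoint of the integral by $O(\zeta)$
changes it by $O(\beta\zeta)\tau$. By~\eqref{eq:H1} we have
$q(\phi)\le C\zeta^3$, so $\beta^3\le C\beta^4\zeta^3\tau$. Hence
$T=\tau\,(1+O(\beta\zeta))$. Finally,
$S-T\le2\int_\zeta^{\theta_*+\zeta}(q\sin\theta)^{-1}\dd\theta
\le C\beta/\min_{[0,\theta_*]}q$.
\end{proof}

\section{Endpoint and boundary-layer integrals}
\begin{lemma}[Endpoint asymptotics]\label{lem:laplace}
Suppose the pair data $(\phi_\beta,\kappa_\beta,\lambda_\beta)$ converge to
$(\phi,\kappa,\lambda)$, with $\theta_*<\phi<\pi$, $\kappa,\lambda\ge0$, and
$F(\phi)>0$. Then $f'(\phi)=\sin\phi-\kappa\cos\phi>0$, and
$\tau\sim[\beta q(\phi_\beta)f'(\phi)\sin\phi]^{-1}$.
\end{lemma}
\begin{proof}
Here $F=f-\lambda$ and $f(\phi)>0$. Thus $f'(\phi)>0$, and $[F]_+$ attains its
maximum on $[\theta_*,\phi]$ only at $\phi$. For small fixed $s>0$, the range
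$\theta\le\phi-s$ contributes an exponentially small fraction of $\tau$,
by~\eqref{eq:q}. On the remaining range $p_\pm\to0$, so
\[
 -\beta^{-1}\partial_\theta\log q
 =\sin\theta-\kappa_\beta\cos\theta\,\frac{p_+-p_-}q+o(1)=f'(\phi)+O(s)+o(1).
\]
The second equality holds because either $\kappa=0$ or $p_-/p_+\to0$.
Integrate the resulting exponential bounds on $q(\phi_\beta)/q(\theta)$, let
$\beta\to\infty$, and then let $s\to0$.
\end{proof}

\begin{lemma}[Meeting point]\label{lem:layer}
Fix $w_a,w_b$, and let $\phi_\beta\to\phi\in(0,\pi)$. Suppose either
$\kappa_\beta\to\kappa>0$ or $\eps A=0$. Then, in the notation
of~\eqref{eq:chi},
\[
 X(0)=\omega\phi_\beta+s_\beta\chi+o(1/\beta).
\]
\end{lemma}
\begin{proof}
Suppose $\kappa>0$. We have
$\phi_\beta-X(0)=\int_0^{\phi_\beta}(p_-/q)\,\dd\theta$ and
\[
 p_-/q\le p_-/p_+\le(\rho^{-1}+\rho^{-2})e^{-\beta\kappa_\beta\sin\theta}
 \le Ce^{-c\beta\theta}.
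\]
At $\theta=t/\beta$, we have $p_-\to(1+\rho e^{\kappa t})^{-1}$ and $q\to1$.
Dominated convergence gives
\[
 \beta(\phi_\beta-X(0))\to\int_0^\infty\frac{\dd t}{1+\rho e^{\kappa t}}
 =\frac{\log(1+1/\rho)}\kappa.
\]
For $\rho=1$ this is the computation in~\cite[Appendix~H]{AA}.

Suppose $\eps A=0$, and put $E=e^{-\beta(1-\cos\theta)}$. Then
$p_+=\rho E/(1+\rho E)$ and $p_-=E/(\rho+E)$, so
\[
 \frac{p_+}q=\frac{\rho^2+\rho E}{1+\rho^2+2\rho E}
 =\omega+\Bigl(\frac12-\omega\Bigr)\frac{\nu E}{1+\nu E}.
\]
Substitute $t=2\sqrt\beta\sin(\theta/2)$. Then $E=e^{-t^2/2}$, and
$\dd\theta=\beta^{-1/2}(1+O(t^2/\beta))\,\dd t$ because $\phi<\pi$. This gives
$X(0)=\omega\phi_\beta+\beta^{-1/2}\chi+O(\beta^{-3/2})$.
\end{proof}

\end{document}
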